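# Verifying Quantized GNNs With Readout Is Highly Intractable Already for Ten Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the verification of small quantized graph neural networks with global readout (ACR-GNNs). We consider directed graphs, ReLU activations and saturating $n$-bit integers, where $n$ is part of the input. We prove that the verification tasks are (co)NEXPTIME-complete already for networks with three input features, two layers and ten neurons in total. For some $\varepsilon>0$, no nondeterministic algorithm decides the satisfiability of such networks in time $O(2^{\varepsilon n})$. In contrast, with one layer, or with two layers and no readout, verification takes polynomial time for networks of bounded size and bounded-size specifications on the features of the classified vertex. In this setting, readout makes verification harder without any complexity-theoretic assumption. We also construct one larger two-layer network with fixed weights whose consistency task is NEXPTIME-complete.

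## 1 Introduction

Graph neural networks (GNNs) classify the vertices of a graph by repeatedly summing vectors over the successors of each vertex. With *global readout*, they also sum over all vertices (Barceló et al. 2020). Implementations are *quantized*: each number occupies $n$ bits. Verifying quantized GNNs is PSPACE-complete without readout (Sälzer, Schwarzentruber, and Troquard 2025). With readout, Chernobrovkin et al. (2025) showed that it is (co)NEXPTIME-complete.

Their lower bound uses instances whose number of features grows with the input. Their experiments, however, select networks with one to three layers, of width 32 on synthetic data. This leaves three questions.

- Does verification become tractable when the number of neurons is bounded?
- Is the exponential dependence on $n$ in their decision procedure necessary?
- Is readout provably a source of hardness? It is not known whether PSPACE differs from NEXPTIME.

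**Contribution.** We answer these questions for directed graphs, ReLU and saturating $n$-bit integers. First, the (co)NEXPTIME lower bound holds for trivial specifications and networks with three input features, nine neurons in the first layer and one in the second (Theorem 6). Both layers have the form $\mathrm{ReLU}(xC+yA+zR+b)$ used in the experiments just mentioned. Features and weights range over $n$-bit integers. The time needed is exponential in $n$, unconditionally.

Second, both the second layer and the readout are necessary. For instances of bounded size whose specification concerns the features of the classified vertex, the consistency task behaves as follows (Theorems 3 and 6).

| | without readout | with readout |
|---|---|---|
| one layer | in P | in P |
| two layers | in P | NEXPTIME-complete from ten neurons on |
| more layers | in NP | NEXPTIME-complete |

Since NP differs from NEXPTIME, the gaps between the two columns are strict.

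Third, large weights are not essential. One fixed two-layer network, with deeper combination functions, is already hard when only $n$ and some feature values vary (Theorem 13).

Ten neurons leave no room for a neuron per tile type or per bit of a counter. We instead store a whole computation problem in the digits of one fraction, and let the graph carry out the long division.

**Example 1.** We have $1/9801=0.00\,01\,02\,03\ldots$ Let each vertex of a path hold a number $0\le q<9801$, and let the first hold $1$. Require $100\,q=9801\,w+q'$, where $q'$ is the number at the successor and $w$ is an integer. The quotients $w$ along the path are then $0,1,2,\dots,97$. Two neurons test this equation. In our reduction, $w$ is the sum of a second feature over the successors, so each quotient has to be a subset sum. Readout limits the number of available summands.

**Outline.** Section 2 fixes the definitions. Section 3 gives the upper bounds, Section 4 the ten-neuron lower bound, and Section 5 the fixed network. Two routine lemmas are proved in the appendix.

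**Related work.** The closest result is that of Chernobrovkin et al. (2025). The survey by Kuusisto and Lutz (2026) reports it and notes that its lower bound relies on a varying bitwidth. This is unavoidable for us, since there are finitely many networks of bounded size and bitwidth. Sälzer (2026) proves NEXPTIME-hardness of degree-bounded satisfiability for local message-passing networks. Benedikt et al. (2024; 2026) study decidability over unbounded arithmetic, and Alsmann, Lange, and Sälzer (2026) study quantized feedforward networks. Bournez, Cohen, and Wurm (2026) obtain NEXPTIME-hardness for width-4 networks that are iterated exponentially often. We know of no earlier NEXPTIME lower bound for quantized GNNs with a bounded total number of neurons.

Several of our ingredients are known. Bounding the number of vertices to force a grid is due to Tobies (2000). Fixed local rules with a single number as input are hard by Jones and Selman (1974) and Gottesman and Irani (2013). Periodic constraint systems were studied by Marathe et al. (1998). Reading a linear recurrent sequence from the digits of a fraction is classical; see Prunescu and Sauras-Altuzarra (2024). Hardness for problems described by a bounded number of integers goes back to Manders and Adleman (1978); see also Nguyen and Pak (2017). Our polynomial bound rests on the bin-packing theorem of Goemans and Rothvoss (2020).

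## 2 Background

**Quantized numbers.** The bitwidth $n\ge3$ is given in unary. Let $M=2^{n-1}$ and $\mathbb K=\{-M,\dots,M-1\}$. Each sum or product is computed exactly and then clamped to $\mathbb K$. The terms in the argument of a neuron are added in some fixed order.

As in Ahvonen et al. (2024), a multiset is summed in increasing order. Let $S^+$ be the exact total of its positive elements, and $-S^-$ that of its negative elements. Its quantized sum is

$$\min\bigl(M-1,\ \max(-M,-S^-)+S^+\bigr). \tag{1}$$

This value is unchanged when $S^+$ and $S^-$ are capped at $2M$. Our lower bounds do not depend on either order.

**Lemma 2.** *Consider a sum of terms, each a constant or a weight times a value. Suppose that the absolute values of all terms but one add up to at most $M/4$. Then the quantized sum and the exact sum have the same sign (positive, zero or negative).*

**Graphs.** A graph is a finite directed graph $G=(V,E)$ with a labeling $x_0:V\to\mathbb K^d$. The $d$ coordinates are its *features*. A *pointed graph* is a pair $(G,u)$ with $u\in V$.

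**ACR-GNNs.** The $i$-th layer of an ACR-GNN $\mathcal A$ computes the state

$$x_i(v)=\mathit{comb}_i\Bigl(x_{i-1}(v),\ \sum_{(v,v')\in E}x_{i-1}(v'),\ \sum_{v'\in V}x_{i-1}(v')\Bigr),$$

where $\mathit{comb}_i$ is a feedforward ReLU network over $\mathbb K$. Its second argument is the *local aggregate* and its third the *readout*. The layer is *simple* if $\mathit{comb}_i(x,y,z)=\mathrm{ReLU}(xC+yA+zR+b)$. We count every ReLU unit as a neuron.

The network accepts $(G,u)$ if a given linear form of the last state of $u$ is at least $1$. We write $[[\mathcal A]]$ for the set of accepted pointed graphs. The network is *satisfiable* if this set is non-empty.

**Verification tasks.** A *vertex specification* $\varphi$ is a Boolean combination of inequalities $\vartheta\ge k$. Here $\vartheta$ is built from constants and the features of $u$ by addition, multiplication by constants and ReLU. This is the aggregation-free part of the logic $q\mathcal L$ of Chernobrovkin et al. (2025), so our lower bounds apply to $q\mathcal L$ too. Given $n$, $\mathcal A$ and $\varphi$, their three tasks are:

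- (VT1, sufficiency) Is $[[\varphi]]\subseteq[[\mathcal A]]$?
- (VT2, necessity) Is $[[\mathcal A]]\subseteq[[\varphi]]$?
- (VT3, consistency) Is $[[\varphi]]\cap[[\mathcal A]]\ne\emptyset$?

An instance has *size at most $\kappa$* if it has at most $\kappa$ features, $\kappa$ neurons and $\kappa$ symbols in $\varphi$. A number counts as one symbol.

## 3 Complexity Upper Bounds

**Theorem 3.** *For vertex specifications, VT3 and the complements of VT1 and VT2 satisfy the following bounds.*

1. *They are in NEXPTIME. For instances of bounded size, they are in $\mathrm{NTIME}(2^{O(n)})$.*
2. *For instances of bounded size, they are in P if the network has one layer, or has two layers and no readout.*
3. *For networks with a bounded number of layers and no readout, they are in NP.*

Each of these problems asks whether some pointed graph gives prescribed truth values to $\mathcal A$ and $\varphi$. We treat them together.

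### 3.1 Small Witnesses

Item 1 is essentially the bound of Chernobrovkin et al. (2025). Item 3 extends an observation of Sälzer, Schwarzentruber, and Troquard (2025) for graphs whose degree is bounded in unary.

*Proof of item 1.* The *type* of a vertex is the tuple of all its states. With $D$ features and neurons in total, there are at most $2^{nD}$ types. In a witness, keep $2M$ vertices of each type, or all of them if there are fewer, and make sure to keep $u$. If a kept vertex had $m$ successors of some type, give it $\min(m,2M)$ kept successors of that type. By (1) and induction on the layers, no state changes. So it suffices to guess a graph with $2^{O(nD)}$ vertices. ∎

For $X\subseteq\mathbb Z^D$, let $\mathrm{cone}(X)$ be the set of finite sums of elements of $X$, with repetitions allowed. If $X\subseteq[-M,M]^D$, every element of $\mathrm{cone}(X)$ is a sum in which at most $2D\log_2(4DM)$ distinct vectors occur (Eisenbrand and Shmonin 2006).

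*Proof of item 3.* Without readout, a witness can be unravelled into a tree whose height is the number of layers. Associate with each child of a vertex the vector of positive and negative parts of those states that its parent uses. By the result just quoted, the sum of these vectors is obtained from copies of polynomially many children. By (1), their multiplicities can be capped at $2M$.

Doing this at every level gives a tree of bounded height and polynomial branching, with multiplicities written in binary. It can be guessed, and evaluated by (1), in polynomial time. ∎

### 3.2 Polynomial Time

**Theorem 4** (Goemans and Rothvoss 2020). *Fix $D$. Given rational polyhedra $\mathcal P,\mathcal Q\subseteq\mathbb R^D$ with $\mathcal P$ bounded, one can decide in polynomial time whether $\mathrm{cone}(\mathcal P\cap\mathbb Z^D)$ meets $\mathcal Q$.*

Call a set of integer vectors *short* if it is given as a union of boundedly many coordinate projections of sets $\mathcal P\cap\mathbb Z^D$. Here $D$ is bounded, and each $\mathcal P$ is defined by boundedly many inequalities with $O(n)$-bit coefficients.

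Short sets are closed under union, intersection, product and projection. The graphs of quantized addition, multiplication by a constant, ReLU, comparison and formula (1) are short, since each is defined by at most four linear cases. Hence every aggregation-free computation of bounded size has a short graph.

**Lemma 5.** *Let $X_1,X_2,Y$ be short, and let the polyhedra defining $X_1$ and $X_2$ confine all their variables to $[-M,M]$. One can decide in polynomial time whether $(a_1,a_2,b)\in Y$ for some $a_1\in\mathrm{cone}(X_1)$, some $a_2\in\mathrm{cone}(X_2)$ and some integer vector $b$.*

*Proof.* An element of $\mathrm{cone}(X_i)$ is a sum of projected elements of the cones of the polyhedra defining $X_i$. Replace each such polyhedron $\{v: Av\le c\}$ by $\{(v,t):Av\le tc,\ 0\le t\le1\}$. Its integer points are $0$ and the old points extended by $t=1$.

Let $\mathcal P$ be the product of these polytopes and a cube $[-1,1]^e$. Every factor contains $0$, so the cone of the integer points of $\mathcal P$ is the product of the cones of the factors. The last of these is $\mathbb Z^e$. We use it for $b$ and for the variables projected away in $Y$. For each polyhedron defining $Y$, the condition $(a_1,a_2,b)\in Y$ becomes a polyhedron $\mathcal Q$, and Theorem 4 applies. ∎

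*Proof of item 2.* With one layer, the output at $u$ depends on four items: the label of $u$, whether $u$ has a loop, the multiset of labels of its other successors, and the multiset of labels of the remaining vertices. These can be chosen independently. Let $X_1=X_2$ consist of the vectors of positive and negative parts of labels, and let $b$ hold the first two items. By (1), the prescribed truth values define a short set $Y$.

With two layers and no readout, describe each successor of $u$ by the pair $(x,y)$ of its label and its first local aggregate. Every multiset of pairs occurs in a tree: give each successor one leaf labeled $y$. Let $X_1$ consist of the vectors of positive and negative parts of $(x,\mathit{comb}_1(x,y))$. This set is short. By (1), the output at $u$ is determined by the label $b$ of $u$ and the sum of these vectors, again through a short condition. Take $X_2=\{0\}$.

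In both cases Lemma 5 concludes. ∎

## 4 Complexity Lower Bound

**Theorem 6.** *Consider ACR-GNNs with three input features and two simple layers, of nine neurons and one neuron respectively. Their satisfiability problem and VT3 are NEXPTIME-complete, and VT1 and VT2 are coNEXPTIME-complete. Hardness holds when $\varphi$ is constantly true or false. Moreover, there is $\varepsilon>0$ such that their satisfiability problem is not in $\mathrm{NTIME}(2^{\varepsilon n})$.*

Fix a set $S$ of natural numbers that, written in binary, belongs to $\mathrm{NE}=\mathrm{NTIME}(2^{O(m)})$. Given $k\ge2$, we build a network that is satisfiable iff $k\in S$. Constants may depend on $S$. A number is *moderate* if it is at most $k^{O(1)}$ and computable in time polynomial in $\log k$.

### 4.1 Periodic Constraints

We start from a computation table written row after row.

**Lemma 7.** *There are a finite alphabet $\Sigma$, a relation $\Delta\subseteq\Sigma^4$ and non-empty sets $\Sigma_1,\dots,\Sigma_h\subseteq\Sigma$ with the following property. For each $k\ge2$ there are moderate numbers $T>W\ge6$, with $W\equiv2 \pmod 4$, and $\pi_1,\dots,\pi_h\le T+W$, such that $k\in S$ iff some word $\sigma_0\cdots\sigma_{T+W}$ over $\Sigma$ satisfies*

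$$\sigma_{\pi_j}\in\Sigma_j\quad(1\le j\le h),\qquad(\sigma_t,\sigma_{t+1},\sigma_{t+2},\sigma_{t+W+1})\in\Delta\quad(0\le t<T).$$

A *periodic system* has Boolean variables $u_0,\dots,u_{N-1}$ and families of constraints numbered $1,\dots,P-1$. Family $j$ consists of a bit $c_j$ and a list of between $1$ and $r$ functions $t\mapsto\alpha t+\beta$, with $\alpha,\beta\in\mathbb N$. For every $0\le t<T$, their values are distinct indices below $N$. They form a set $I_j(t)$, and the constraint is

$$\sum_{i\in I_j(t)}u_i\in\{c_j,c_j+1\}.$$

**Lemma 8.** *There is a periodic system that is satisfiable iff $k\in S$. Its parameters $P$ and $r\ge2$ are constants, its other numbers are moderate, and $N=2rT$. For every $0\le z<2r$ it contains the family with $I(t)=\{2rt+z\}$ and $c=0$. Family 1 is the one with $z=0$.*

*Proof.* Let $r=|\Sigma|+|\Delta|$. Each position $0\le p<2T$ gets $r$ variables, numbered $rp,\dots,rp+r-1$. We call them $[p,a]$ for $a\in\Sigma$ and $[p,\omega]$ for $\omega\in\Delta$. Index the entries of $\omega$ by the offsets $o\in\{0,1,2,W+1\}$. Besides the families named in the statement, which always hold, we take:

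1. $\sum_{\omega}[t,\omega]\in\{1,2\}$;
2. $\sum_{a}[t+o,a]\in\{1,2\}$, for each $o$;
3. $[t,\omega]+[t+o,a]\in\{0,1\}$, for all $\omega$, $o$ and $a\ne\omega_o$;
4. $\sum_{a\in\Sigma_j}[\pi_j,a]\in\{1,2\}$, for each $j$.

A word as in Lemma 7 yields a solution. Conversely, take a solution. For each $t<T$, some $[t,\omega]$ is true by family 1 of this list. By 2 and 3, the only true symbol at position $t+o$ is $\omega_o$. Every position up to $T+W$ has the form $t+o$. The true symbols therefore form a word that respects $\Delta$, and by 4 it respects the sets $\Sigma_j$. ∎

### 4.2 From Constraints to Subset Sums

Put $R=rN^r+3$ and $L=R^{r+1}$. The *address* of an index $i$ is

$$\mathrm{adr}(i)=L+\sum_{e=1}^{r}i^eR^e .$$

Consecutive addresses differ by at least $R\ge3$. For $0\le i\le N$ we have $L\le\mathrm{adr}(i)<2L-2$.

Let $F_0(t)=0$. For $1\le j<P$, let

$$F_j(t)=c_j+1+\sum\mathrm{adr}(\alpha t+\beta),$$

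where the sum runs over the functions of family $j$. Each $F_j$ is a polynomial of degree at most $r$ with non-negative integer coefficients.

Define $w_{Pt+j}=F_j(t)$ for all $t\ge0$ and $0\le j<P$, and put $\Lambda=PT+1$. The *demands* are $w_0,\dots,w_{\Lambda-1}$. The first and the last are $0$. A multiset $A$ *meets* $w$ if $w$ or $w-1$ is the sum of a sub-multiset of $A$.

**Lemma 9.** *The periodic system is satisfiable iff some multiset $A$ of at most $N$ integers from $[L,2L]$ meets every demand.*

*Proof.* Given a solution, take $A=\{\mathrm{adr}(i)+u_i: i<N\}$. The elements indexed by $I_j(t)$ add up to $F_j(t)-1$ or $F_j(t)$. The empty sum meets the demand $0$.

Conversely, let $A$ meet every demand. For each $i<N$, the number $\mathrm{adr}(i)+1$ is a demand. It is smaller than $2L$, so it is met by a single element $\mathrm{adr}(i)+u_i$ with $u_i\in\{0,1\}$. These $N$ elements are distinct, so they make up all of $A$.

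Now consider a constraint with index set $I$ and bit $c$. Since its demand is met, there are a set $J$ of indices and $c'\in\{c,c+1\}$ with

$$\sum_{i\in J}(\mathrm{adr}(i)+u_i)=c'+\sum_{i\in I}\mathrm{adr}(i).$$

The right side is smaller than $(|I|+1)L$, so $|J|\le|I|\le r$. Hence neither side produces a carry in base $R$. Comparing digits gives

$$|J|=|I|,\qquad \sum_{i\in J}i^e=\sum_{i\in I}i^e\quad(1\le e\le r),\qquad\sum_{i\in J}u_i=c'.$$

By Newton's identities, these power sums determine the set. Thus $J=I$, and the constraint holds. ∎

### 4.3 Storing the Demands in One Fraction

**Lemma 10.** *There are moderate numbers $B,Q\ge2$ and integers $q_0,\dots,q_\Lambda$ in $[0,Q-1]$, with $q_0$ and $q_\Lambda$ moderate, such that:*

1. *$Bq_i=Qw_i+q_{i+1}$ for all $i<\Lambda$;*
2. *$1\le q_0<Q-1$, and $q_0\le q_i$ for all $i\le\Lambda$;*
3. *$q_i\ne q_\Lambda$ for all $i<\Lambda$.*

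*Proof.* Let $C=\max_jF_j(1)$, so that $0\le w_i\le C(i+1)^r$ for all $i\ge0$. Put

$$B=2^{r+2}C(\Lambda+2)^r,\qquad Q=(B^P-1)^{r+1},\qquad q_i=Q\sum_{e\ge0}\frac{w_{i+e}}{B^{e+1}}\quad(i\ge0).$$

The identity in item 1 then holds for all $i\ge0$.

We check integrality. The $(r+1)$-st differences of each $F_j$ vanish. Therefore

$$g_i(z)=(1-z^P)^{r+1}\sum_{e\ge0}w_{i+e}z^e$$

is an integer polynomial of degree less than $P(r+1)$. So $q_i=B^{P(r+1)-1}g_i(1/B)$ is an integer. It can be computed from a constant number of terms of $w$.

For $i\le\Lambda+1$ we have $i+e+1\le(\Lambda+2)2^e$, and so

$$0\le \frac{q_i}{Q}\le\frac{C(\Lambda+2)^r}{B}\sum_{e\ge0}\Bigl(\frac{2^r}{B}\Bigr)^e\le\frac12 .$$

It follows that $w_i=\lfloor Bq_i/Q\rfloor$ for all $i\le\Lambda$.

For item 2, note that $w_0=0<w_1$. Hence $0<q_0=q_1/B<Q/B$. If $P$ does not divide $i$, then $w_i\ge1$, and so $q_i\ge Q/B>q_0$. If $i=Pt$ with $t\ge1$, then $w_i=0$ and $w_{i+1}=F_1(t)>F_1(0)=w_1$. Thus $q_{i+1}>q_1$, and $q_i=q_{i+1}/B>q_0$.

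For item 3, it suffices to show that $w_\Lambda=F_1(T)=\mathrm{adr}(N)+1$ is not a demand. A demand involving at most one variable is at most $\mathrm{adr}(N-1)+2$, which is smaller. Every other demand is at least $2L$, which is larger. ∎

### 4.4 The Network

Let $n$ be any bitwidth with $M\ge32NLBQ$. The three features are a flag $f$, a remainder $q$ and an amount $a$. Their local aggregates are written $\bar f,\bar q,\bar a$.

Vertices with $f=1$ will perform the long division, and vertices with $f=0$ will form the multiset $A$. One step of the division is expressed by the vanishing of

$$\mathcal E=\bar q+q_\Lambda f-q_\Lambda\bar f+Q\bar a-Bq .$$

The first layer consists of the following neurons.

| neuron | meaning of the value $0$ |
|---|---|
| $h_1=\mathrm{ReLU}(q_0f-q)$ | $q\ge q_0f$ |
| $h_2=\mathrm{ReLU}(q-(Q-1)f)$ | $q\le(Q-1)f$ |
| $h_3=\mathrm{ReLU}(L-Lf-a)$ | $a\ge L(1-f)$ |
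| $h_4=\mathrm{ReLU}(a+(2L-1)f-2L)$ | $a\le f+2L(1-f)$ |
| $h_5=\mathrm{ReLU}(\bar f-1)$ | $\bar f\le1$ |
| $h_6=\mathrm{ReLU}(\mathcal E)$ | $\mathcal E\le0$ |
| $h_7=\mathrm{ReLU}(-\mathcal E)$ | $\mathcal E\ge0$ |
| $h_8=\mathrm{ReLU}(1-f)$ | $f\ge1$ |
| $h_9=\mathrm{ReLU}(q-q_0)$ | $q\le q_0$ |

Let $Z_j$ be the readout of $h_j$. The second layer is the single neuron

$$h_{10}=\mathrm{ReLU}\Bigl(N+1-Z_8-(N+1)h_8-(N+1)h_9-\sum_{j=1}^{7}(N+1)Z_j\Bigr).$$

The network $\mathcal A_k$ accepts if $h_{10}\ge1$.

All terms of $h_{10}$ other than its bias are non-positive. If they total at least $-N$, nothing saturates and $h_{10}\ge1$. Otherwise, raise them until they total exactly $-(N+1)$. The argument of the neuron is then $0$. Quantized addition is monotone, so the original argument was at most $0$. Thus $\mathcal A_k$ accepts $(G,u)$ iff

$$h_1,\dots,h_7\text{ vanish at every vertex},\qquad h_8(u)=h_9(u)=0,\qquad Z_8\le N. \tag{2}$$

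**Proposition 11.** *$\mathcal A_k$ is satisfiable iff $k\in S$.*

*Proof.* By Lemmas 8 and 9, it suffices to show that $\mathcal A_k$ is satisfiable iff a multiset $A$ as in Lemma 9 exists.

($\Leftarrow$) For each $i<\Lambda$, choose a sub-multiset $A_i$ of $A$ with sum $w_i-b_i$, where $b_i\in\{0,1\}$. If $w_i=0$, then $A_i$ is empty and $b_i=0$. Build the following graph.

- Each element $a$ of $A$ is a vertex with features $(0,0,a)$ and no successors.
- For each $i<\Lambda$ there is a vertex $v_i$ with features $(1,q_i,b_{i-1})$, where $b_{-1}=0$. Its successors are the elements of $A_i$ and, if $i<\Lambda-1$, the vertex $v_{i+1}$.

By Lemma 10, the neurons $h_1,\dots,h_5$ vanish everywhere. At the elements of $A$ we have $\mathcal E=0$. At $v_i$ we have $\bar a=w_i$ and $\bar q+q_\Lambda(1-\bar f)=q_{i+1}$. This includes $i=\Lambda-1$, because the last demand is $0$. So $\mathcal E=0$ by Lemma 10(1). None of these computations saturates. Finally $Z_8=|A|\le N$, so (2) holds with $u=v_0$.

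($\Rightarrow$) Assume (2). The features are arbitrary elements of $\mathbb K$, so we first rule out any effect of saturation.

From $Z_8\le N$ we get $f\ge1-N$ at every vertex. At a vertex with $f\le1$, Lemma 2 therefore applies to $h_1,\dots,h_4$, and the first four inequalities of the table hold exactly. The first two exclude $f<0$, since $q_0<Q-1$. Thus every vertex is of one of three kinds:

- a *summand*, with $f=0$, $q=0$ and $L\le a\le2L$;
- a *divider*, with $f=1$, $q_0\le q\le Q-1$ and $a\in\{0,1\}$;
- a vertex with $f\ge2$.

All flags are non-negative and $h_5$ vanishes everywhere. So the successors of any vertex are summands and at most one divider. There are at most $N$ summands, since each contributes $1$ to $Z_8$. Let $A$ be the multiset of their amounts.

At a divider we now have $\bar f\in\{0,1\}$, $0\le\bar q<Q$ and $0\le\bar a\le2LN+1$. The absolute values of the terms of $\mathcal E$ total at most $7NLBQ<M$. So $\mathcal E$ is computed exactly, and it equals $0$.

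At $u$, condition (2) gives $f\ge1$ and $q\le q_0$. If $f\ge2$, the two terms of $h_1$ would evaluate to at least $2q_0$ and at least $-q_0$, making $h_1$ positive. Hence $u$ is a divider with $q=q_0$.

Suppose that some divider has $q=q_i$ with $i<\Lambda$. Put $q'=\bar q+q_\Lambda(1-\bar f)$. This is the remainder of its divider successor if it has one, and $q_\Lambda$ otherwise. In both cases $0\le q'<Q$. From $\mathcal E=0$ we get

$$Q\bar a+q'=Bq_i=Qw_i+q_{i+1}.$$

Uniqueness of division with remainder gives $\bar a=w_i$ and $q'=q_{i+1}$.

The divider successor, if any, contributes $0$ or $1$ to $\bar a$. The rest comes from summands, so $A$ meets $w_i$. If $i+1<\Lambda$, then $q'\ne q_\Lambda$ by Lemma 10(3), so there is a divider with $q=q_{i+1}$. By induction from $u$, the multiset $A$ meets every demand. ∎

*Proof of Theorem 6.* The upper bounds are Theorem 3(1). All weights of $\mathcal A_k$ are moderate in absolute value, so we can take $n=O(\log k)$. By padding, NE contains a NEXPTIME-complete set $S$. Proposition 11 then shows that satisfiability is NEXPTIME-hard.

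Satisfiability is VT3 with $\varphi$ true, and unsatisfiability is VT2 with $\varphi$ false. For VT1, write $h_{10}=\mathrm{ReLU}(\vartheta)$ and replace this neuron by $\mathrm{ReLU}(1-\vartheta)$, with bias $-N$ and all weights negated. By the same monotonicity argument, the new network accepts exactly when (2) fails. It therefore accepts every pointed graph iff $k\notin S$.

For the last claim, the nondeterministic time hierarchy (Seiferas, Fischer, and Meyer 1978) gives a set $S\in\mathrm{NTIME}(2^{2m})\setminus\mathrm{NTIME}(2^m)$. Our reduction maps $m$-bit inputs to bitwidth $n\le cm$ for some constant $c$. An algorithm running in time $O(2^{n/(2c)})$ would place $S$ in $\mathrm{NTIME}(2^m)$. ∎

**Remark 12.** The witness built in Proposition 11 is acyclic, and its out-degree is at most the constant $r+1$. So the hardness results persist on acyclic graphs of bounded out-degree. Saturation is never exploited, so they also hold over unbounded integers.

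## 5 Fixing the Weights

The weights of $\mathcal A_k$ depend on $k$. At the price of a larger network, the input can be moved into the specification.

**Theorem 13.** *There is a fixed two-layer ACR-GNN $\mathcal U$, with non-simple layers, for which the following problem is NEXPTIME-complete: given $n$ and a conjunction $\varphi$ of equations "feature = number", decide whether $[[\varphi]]\cap[[\mathcal U]]\neq\emptyset$.*

*Proof.* Membership is Theorem 3(1). For hardness, apply Lemma 7 to a NEXPTIME-complete set in NE, and code $\Sigma$ by small integers. The offsets $1,2,W+1$ are congruent to $1,2,3$ modulo $4$.

A *record* is a tuple $(1,p,\sigma,W,T,\pi_1,\dots,\pi_h)$. A label consists of four blocks of this length, numbered modulo $4$. A vertex is *good* if the following hold.

1. One block, with number $\rho$ say, is a record with $\sigma\in\Sigma$, and the other blocks are zero.
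2. If $p=\pi_j$, then $\sigma\in\Sigma_j$.
3. If $p<T$, then blocks $\rho+1,\rho+2,\rho+3$ of the local aggregate are records with the same $W,T,\pi_1,\dots,\pi_h$. Their positions are $p+1$, $p+2$ and $p+W+1$. Together with $\sigma$, their symbols form a tuple of $\Delta$.

This is a fixed Boolean combination of linear inequalities. A fixed ReLU network evaluates it using

$$[e\ge1]=\mathrm{ReLU}(1-\mathrm{ReLU}(1-e)),\qquad\neg b=\mathrm{ReLU}(1-b),\qquad b\wedge b'=\mathrm{ReLU}(b+b'-1).$$

These values lie in $\{0,1\}$ even under saturation.

The first layer outputs the bit "not good", the constant $1$, and $\mathrm{ReLU}(T+W+1)$ taken from block $0$. The second layer accepts if the readout of the first output is $0$ and the readout of the second is at most the third output. The specification says that block $0$ of $u$ has first entry $1$, position $0$ and the parameters given by Lemma 7. We take $n=O(\log k)$ so that $M$ exceeds $T$ by a sufficiently large constant factor.

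A word as in Lemma 7 gives an accepted graph. It has one vertex for each position $p$, with its record in block $p\bmod4$. For $p<T$, this vertex has edges to positions $p+1$, $p+2$ and $p+W+1$.

Conversely, let $\mathcal U$ accept a pointed graph satisfying $\varphi$. Condition 1 only compares features with constants, so by Lemma 2 it truly holds at every vertex. Consequently, if a block of a local aggregate has first entry $1$, it is the record of a single successor.

Consider a vertex with the correct parameters and $0\le p\le T+W$. Each inequality relevant to conditions 2 and 3 has at most one term that is not $O(T)$. By Lemma 2, these conditions truly hold there. By induction from $u$, every position $0,\dots,T+W$ is held by a vertex with the correct parameters. There are at most $T+W+1$ vertices, so each position is held exactly once. Their symbols form a word as in Lemma 7. ∎

## 6 Conclusion and Future Work

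Bounding the number of neurons does not lower the worst-case complexity of verifying quantized GNNs with readout. Ten neurons in two layers already give (co)NEXPTIME-completeness, and the exponential dependence on the bitwidth cannot be removed. For instances of bounded size with vertex specifications, removing one of the two layers or the readout brings the problem down to polynomial time.

Two questions remain. We do not know the least number of neurons for which hardness holds. We also do not know whether bounded-size networks with three or more layers and no readout can be verified in polynomial time. Theorem 4 does not iterate directly, because the cone of a short set is not known to be short.

**Limitations.** The results concern directed graphs, ReLU and integer arithmetic. The lower bounds need a growing bitwidth and numerical features, and do not cover one-hot inputs. The upper bounds assume vertex specifications and summation in increasing order. In Theorem 3(2), the degree of the polynomial grows rapidly with the size of the network.

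## A Proofs of Statements in the Main Text

*Proof of Lemma 2.* If the exceptional term has absolute value at most $M/2$, nothing saturates. Otherwise its quantized value has the same sign as its exact value, and absolute value at least $M/2$. A quantized addition moves a value by at most the absolute value of the other operand. So the quantized sum is within $M/4$ of the quantized exceptional term, and has its sign. The exact sum has that sign too. ∎

*Proof of Lemma 7.* Since $S\in\mathrm{NE}$, there are a constant $c\geq 1$ and a deterministic one-tape Turing machine running in polynomial time such that, for $k\ge2$, we have $k\in S$ iff the machine accepts $\triangleright1^ky$ for some $y\in\{\mathsf a,\mathsf b\}^{k^c}$. We may assume the following.

- The symbol $\triangleright$ is in cell $1$ and is never overwritten.
- The head starts in cell $1$ and never moves to the left of it.
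- On halting, the head returns to cell $1$ and stays there, in a state that records the answer.

Choose a moderate $W\equiv2\pmod4$ that exceeds the running time and the input length by at least $4$. Put $T=W^2$.

Write each configuration as a word of length $W$ over the alphabet $\Gamma$ of tape symbols and state–symbol pairs. Cells $0$ and $W-1$ stay blank and are never visited. The concatenation $\gamma_0\gamma_1\cdots$ of the successive configurations therefore satisfies

$$\gamma_{t+W+1}=\delta(\gamma_t,\gamma_{t+1},\gamma_{t+2})\qquad(t\ge0),$$

where $\delta$ is the local update function of the machine. This recurrence determines the word from its prefix $\gamma_0\cdots\gamma_W$. The machine accepts iff $\gamma_{T+1}$ is the pair of the accepting state and $\triangleright$.

The admissible prefixes consist of five non-empty intervals: a blank, the initial state on $\triangleright$, then $k$ ones, then $k^c$ letters from $\{\mathsf a,\mathsf b\}$, and finally blanks up to position $W$. Let $\Gamma_1,\dots,\Gamma_5$ be the sets of symbols allowed in these intervals, and let $\Gamma_6=\Gamma$. Put

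$$\Sigma=\{(\gamma,j):1\le j\le6,\ \gamma\in\Gamma_j\}.$$

The relation $\Delta$ imposes the recurrence on first components. It also requires that the second component does not decrease from $\sigma_t$ to $\sigma_{t+1}$. The conditions $\sigma_{\pi_j}\in\Sigma_j$ say that both ends of the $i$-th interval have second component $i$, for $1\le i\le5$, and that position $T+1$ holds the accepting pair.

In a word satisfying these conditions, monotonicity forces an admissible prefix. The recurrence then forces the computation on that input, which is accepting. Conversely, an accepting computation gives such a word if we use second component $6$ after position $W$. ∎
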